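# Scale-Dependent Memory for Agnostic Regression under Distribution Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictors are trained on the past and used in the present. In the classical model of this mismatch, consecutive data distributions differ by at most $\Delta$ in total variation, and the learner competes with the currently best function in a class. The optimal excess risk has been known since the 1990s for binary classification, but not for regression over general classes. For Lipschitz, strongly convex losses and any class with sup-norm entropy at most $H$, we attain excess risk of order

$$\int_0^1\min\Big\{\sqrt{\Delta H(\varepsilon)/\varepsilon},\ (\Delta H(\varepsilon))^{1/3},\ 1\Big\}\,d\varepsilon .$$

For the square loss and every $H$, this is the worst-case minimax rate up to universal constants. When $H(\varepsilon)=\varepsilon^{-p}$, the rate passes through $\Delta^{1/2}$, $\Delta^{2/(p+3)}$ and $\Delta^{1/p}$, with elbows at $p=1$ and $p=3$. Running any order-blind learner on a window of fixed length is polynomially worse for every $p$. Our estimator uses a different window at each scale of the class, and needs neither convexity of the class nor a well-specified model. We also treat unknown drift, Hellinger drift and dynamic regret.

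## 1 Introduction

When the distribution of the data changes over time, old observations reduce variance and add bias. Bartlett (1992) introduced a basic model of this tension, in which the distribution moves by at most $\Delta$ in total variation between consecutive observations. Given a class $\mathcal F$, the goal is a predictor $\hat f$ with small excess risk

$$\mathcal E(\hat f):=R(\hat f)-\inf_{f\in\mathcal F}R(f),$$

where $R$ is the risk under the current distribution.

For agnostic binary classification with VC dimension $d$, the optimal excess risk is of order $(\Delta d)^{1/3}$ (Barve and Long, 1997; Long, 1999). It is attained by empirical risk minimization (ERM) on the last $w$ observations, for a suitable $w$. Later work extended this analysis to general losses and classes (Mohri and Muñoz Medina, 2012), to dependent data (Hanneke and Yang, 2019) and to unknown drift (Mazzetto and Upfal, 2023a). These bounds balance a statistical error on $w$ observations against a drift error of order $w\Delta$. To our knowledge, it has remained open whether this balance is optimal for real-valued classes, and what the optimal rate is.

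**Contributions and prior work.** We determine the worst-case minimax rate for every sup-norm entropy profile, up to universal constants. The table gives the exponent of $\Delta$ for the square loss and entropy $\varepsilon^{-p}$. Larger is better.

| | Existing bounds for windowed ERM | Limit of any single window | Optimal, output in $\mathcal F$ | **Optimal** |
|---|---|---|---|---|
| $0<p<1$ | $1/3$ | $2/(p+4)$ | $1/3$ | $\mathbf{1/2}$ |
| $1<p<2$ | $1/3$ | $2/(p+4)$ | $1/3$ | $\mathbf{2/(p+3)}$ |
| $2<p<3$ | $1/(p+1)$ | $1/(p+1)$ | $1/3$ | $\mathbf{2/(p+3)}$ |
| $p>3$ | $1/(p+1)$ | $1/(p+1)$ | $1/p$ | $\mathbf{1/p}$ |

The last three columns are Proposition 1, Theorem 2, and Corollary 4 with Theorem 5. The threshold $p=2$, which governs the i.i.d. theory (Rakhlin et al., 2017), does not appear in the optimal rates.

The improvement has two sources. First, drift changes the mean of a small function by a proportionally small amount. The fine increments in a chaining decomposition can therefore be averaged over much longer windows than the coarse ones. This turns the square root in Dudley's entropy integral into a cube root.

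Second, the curvature of the loss rewards averaging two distant predictors, and this reward absorbs errors that grow with their distance. This is the mechanism of Q-aggregation (Dai et al., 2012; Lecué and Rigollet, 2014). Lan and Syrgkanis (2024) showed that it absorbs bias as well as noise. To combine the two effects, we construct a chain whose links never cancel each other. Appendix A gives further comparisons and credits.

## 2 Preliminaries

We index observations by age. We observe independent $Z_i=(X_i,Y_i)\sim P_i$ for $i=1,\dots,n$, with $n\ge2$, and $P_0$ is the current distribution. For $\Delta\in(0,1]$, the sequence is *$\Delta$-drifting* if $\mathrm{TV}(P_{i-1},P_i)\le\Delta$ for all $i$.

The class $\mathcal F$ consists of measurable functions into $[-1,1]$. A learner may output any function into $[-1,1]$. A *selector* must output an element of $\mathcal F$.

The loss $\ell(u,y)$ is bounded and 1-Lipschitz in $u\in[-1,1]$, and $R(f)=\mathbb E_{P_0}\ell(f(X),Y)$. The loss is *curved* if, for some $\kappa\in(0,1/4]$,

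$$\ell\big(\tfrac{u+v}2,y\big)\le\tfrac12\ell(u,y)+\tfrac12\ell(v,y)-\kappa(u-v)^2 .\tag{1}$$

The square loss $(u-y)^2/4$ with $|y|\le1$ is curved with $\kappa=1/16$.

**Entropy profiles.** Let $N(\varepsilon)$ be the smallest size of a sup-norm $\varepsilon$-net of $\mathcal F$ made of elements of $\mathcal F$. A *profile* is a nonincreasing function $H:(0,1]\to[1,\infty)$. The class has profile $H$ if $\log N(\varepsilon)\le H(\varepsilon)$ for all $\varepsilon$. Define

$$\Phi_H(\Delta)=\int_0^1\min\big\{(\Delta H(\varepsilon))^{1/3},1\big\}\,d\varepsilon,$$

$$\Psi_H(\Delta)=\int_0^1\min\Big\{\sqrt{\Delta H(\varepsilon)/\varepsilon},\ (\Delta H(\varepsilon))^{1/3},\ 1\Big\}\,d\varepsilon .$$

Appendix D constructs, for each $H$, a class $\mathcal F_H$ with that profile. It does not depend on $\Delta$ or $n$.

**Notation.** We write $Pg$ for the mean of $g$ under $P$. The Hellinger distance is given by $h(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $h^2/2\le\mathrm{TV}\le h$. The drift over a window of length $w$ is measured by

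$$\tau_w=\max_{i\le w}\mathrm{TV}(P_i,P_0),\qquad h_w=\max_{i\le w}h(P_i,P_0).$$

Constants hidden by $\lesssim$ depend only on $\kappa$. For a profile $A\varepsilon^{-p}$ or a Hölder class, they may also depend on its parameters.

## 3 Window-Based Learning and Selection

We first examine the standard approach, which picks a window and treats its contents as an i.i.d. sample. No choice of the i.i.d. learner improves on the following bound.

**Proposition 1 (Limits of a Single Window).** *Consider the square loss and the class $\mathcal F_H$ with $H(\varepsilon)=\varepsilon^{-p}$. Let $\hat f$ be any symmetric function of $Z_1,\dots,Z_w$, where $w$ is deterministic. Both $w$ and the function may depend on $\Delta$. Then, on some $\Delta$-drifting sequence,*

$$\mathbb E\,\mathcal E(\hat f)\gtrsim\Delta^{2/(p+4)}+\Delta^{1/(p+1)} .$$

These exponents result from balancing $w\Delta$ against the i.i.d. rates $w^{-2/(p+2)}$ and $w^{-1/p}$. With several windows, even a selector does better when $p>2$.

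**Theorem 2 (Guarantees for Selection).** *Let $\mathcal F$ have profile $H$ and let $n\ge1/\Delta$. The loss need not be curved. There is a selector with*

$$\mathbb E\,\mathcal E(\hat f)\lesssim\Phi_H(\Delta)$$

*on every $\Delta$-drifting sequence. Conversely, for the square loss and the class $\mathcal F_H$, every selector has $\mathbb E\,\mathcal E(\hat f)\gtrsim\Phi_H(\Delta)$ on some such sequence.*

Since $\Phi_H(\Delta)\ge\Delta^{1/3}$, selectors gain nothing from curvature in the worst case. We therefore allow the output to be an average of two functions.

## 4 Aggregation with Scale-Dependent Memory

The estimator takes scales $1=\varepsilon_0>\dots>\varepsilon_K\ge0$ with $\varepsilon_k\le\varepsilon_{k-1}/4$, nonempty window sets $W_k\subseteq\{1,\dots,n\}$, and a confidence level $\delta\in(0,1)$. We allow $\varepsilon_K=0$ when $\mathcal F$ is finite. Let $\mathcal F_k$ be a minimal $\varepsilon_k$-net with nearest-point map $\pi_k$, and set

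$$\Lambda_k=\log\big(16k^2|\mathcal F_k|^4|W_k|/\delta\big).$$

For $f,f'\in\mathcal F_K$, we will estimate

$$L(f,f')=R(f)-R(f'),\qquad S(f,f')=P_0(f-f')^2 .$$

**Step 1: build the links.** Define

$$g^L_{f,f'}(z)=\tfrac12\big[\ell(f(x),y)-\ell(f'(x),y)\big],\qquad g^S_{f,f'}(z)=\tfrac18\big(f(x)-f'(x)\big)^2 .$$

Let $g$ be either function, and let $g_k$ be the same expression at $(\pi_kf,\pi_kf')$. Set $t_0=0$, $t_K=g$, and

$$t_k=\operatorname{sign}(g_k)\,\big(|g_k|-2\varepsilon_k\big)_+\quad\text{for }0<k<K .$$

The *links* of $g$ are $u_k=t_k-t_{k-1}$.

**Step 2: choose a window for each link.** For a link $u$ at level $k$ and $w\in W_k$, let $A_w(u)=\frac1w\sum_{i\le w}u(Z_i)$. With $b=3\varepsilon_{k-1}$, define

$$\rho_w=2\sqrt{\frac{A_w(u^2)\Lambda_k}{w}}+\frac{4b\Lambda_k}{w},\qquad \hat B_w=\max_{w'\in W_k,\ w'\le w}\big(|A_w(u)-A_{w'}(u)|-\rho_w-\rho_{w'}\big)_+ .$$

Set $\hat m(u)=A_{\hat w}(u)$, where $\hat w$ minimizes $\rho_w+\hat B_w$ over $W_k$. Let $\hat L(f,f')$ be $2\sum_k\hat m(u_k)$ for the links of $g^L_{f,f'}$. Let $\hat S(f,f')$ be $8\sum_k\hat m(u_k)$ for the links of $g^S_{f,f'}$.

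**Step 3: average two functions.** Let $\lambda=\kappa/30$. Output $\hat f=(f+f')/2$ for a pair in $\mathcal F_K$ that minimizes

$$Q(f,f')=\max_{f''\in\mathcal F_K}\Big\{\frac{\hat L(f,f'')+\hat L(f',f'')}2+\lambda\big[\hat S(f,f'')+\hat S(f',f'')\big]\Big\}-\frac{2\kappa}3\,\hat S(f,f').$$

**Theorem 3 (Main Theorem).** *Let the loss be curved and let $P_0,\dots,P_n$ be arbitrary. Define*

$$\mathsf{slow}_k=\varepsilon_{k-1}\min_{w\in W_k}\min\Big\{1,\ \sqrt{\Lambda_k/w}+\tau_w\Big\},$$

$$\mathsf{fast}_k=\min_{w\in W_k}\Big\{\Lambda_k/w+\min\{\varepsilon_{k-1}\tau_w,\ h_w^2\}\Big\}.$$

*With probability at least $1-\delta$,*

$$\mathcal E(\hat f)\lesssim\varepsilon_K+\sum_{k=1}^K\min\{\mathsf{slow}_k,\mathsf{fast}_k\}.$$

The minimum over windows is inside the sum over scales, and the total variation drift at each scale is multiplied by the size of that scale.

**Remark 1 (Computation and Scope).** Given the nets, the running time is polynomial in $n$, $K$ and $|\mathcal F_K|$. The method is thus efficient for finite dictionaries, but takes time exponential in the entropy in general. Sup-norm entropy covers smoothness classes and Lipschitz-parametrized models. It excludes classes such as indicators of halfspaces.

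### 4.1 Drift in Total Variation

From now on we take $\varepsilon_k=4^{-k}$ and $K=\lceil\log_4n\rceil$, unless stated otherwise. The *default windows* are all powers of two up to $n$.

**Corollary 4 (Main Corollary).** *Let the loss be curved, let $\mathcal F$ have profile $H$, and let the sequence be $\Delta$-drifting with $n\ge1/\Delta$.*

*(a) If $\Delta$ is known, a suitable single window per level gives*

$$\mathbb E\,\mathcal E(\hat f)\lesssim\Psi_H(\Delta).$$

*(b) The default windows, which do not depend on $\Delta$, give with probability at least $1-\delta$*

$$\mathcal E(\hat f)\lesssim\Psi_H(\Delta)+\sqrt{\Delta\log\big(\log(en)/\delta\big)} .$$

The three terms of $\Psi_H$ are three ways to handle a link of size $\varepsilon$, whose bias over a window is of order $\varepsilon w\Delta$. Balancing this bias against the fast statistical error $H/w$ costs $\sqrt{\Delta\varepsilon H}$. Balancing it against $\varepsilon\sqrt{H/w}$ costs $\varepsilon(\Delta H)^{1/3}$. Giving up on the link costs $\varepsilon$. The next result shows that these costs are unavoidable and add up across scales.

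**Theorem 5 (Matching Lower Bound).** *Consider the square loss. For every $H$, $\Delta$, $n$ and every learner for $\mathcal F_H$, some $\Delta$-drifting sequence has*

$$\mathbb E\,\mathcal E(\hat f)\gtrsim\Psi_H(\Delta).$$

*For the unit $\beta$-Hölder ball on $[0,1]^d$, every learner has $\mathbb E\,\mathcal E(\hat f)\gtrsim\Delta^{1/2}+\Delta^{2\beta/(3\beta+d)}$ on some $\Delta$-drifting sequence whose current regression function belongs to the class.*

For $H(\varepsilon)=\varepsilon^{-p}$, splitting the integral at $\Delta^{1/p}$ and $\Delta^{1/(p+3)}$ gives

$$\Psi_H(\Delta)\asymp\begin{cases}\Delta^{1/2},&p<1,\\ \Delta^{1/2}\log(e/\Delta),&p=1,\\ \Delta^{2/(p+3)},&1<p<3,\\ \Delta^{1/3}\log(e/\Delta),&p=3,\\ \Delta^{1/p},&p>3.\end{cases}$$

The Hölder ball has $p=d/\beta$ (Kolmogorov and Tikhomirov, 1959). Its minimax rate is therefore $\Delta^{1/2}$ for $d<\beta$ and $\Delta^{2\beta/(3\beta+d)}$ for $\beta<d<3\beta$. For other values of $d/\beta$, we do not claim that the Hölder ball is a worst-case class for its profile.

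## 5 Hellinger Drift and Variation Budgets

Theorem 3 is quadratic in the Hellinger drift. This removes the first elbow and, for finite dictionaries, squares the rate of selection.

**Corollary 6 (Hellinger Drift).** *Let the loss be curved, let $h(P_{i-1},P_i)\le\Delta$ for all $i$, and let $n\ge1/\Delta$. Suitable scales and windows give:*

*(a) $\mathbb E\,\mathcal E(\hat f)\lesssim(\Delta\log M)^{2/3}$, if $|\mathcal F|\le M$, $M\ge2$ and $\Delta\log_2M\le1$;*

*(b) $\mathbb E\,\mathcal E(\hat f)\lesssim\Delta^{2/(p+3)}$, if $\mathcal F$ has profile $A\varepsilon^{-p}$ with $0<p<3$.*

*For the square loss, both bounds are worst-case optimal. In case (a), there is a class on which every selector has worst-case expected excess risk $\gtrsim(\Delta\log M)^{1/3}$.*

Finally, consider $T\ge3$ rounds of independent data with laws $P^{(t)}$ and risks $R_t$. Assume only that $\sum_{t=2}^T\mathrm{TV}(P^{(t-1)},P^{(t)})\le V$ for an unknown $V\in(0,T]$.

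**Corollary 7 (Dynamic Regret).** *Let the loss be curved and let $\mathcal F$ have profile $H(\varepsilon)=A\varepsilon^{-p}$. From round 3 on, run the estimator on all earlier data with the default windows and $\delta=1/T$. Then*

$$\mathbb E\sum_{t=1}^T\Big[R_t(\hat f_t)-\inf_{f\in\mathcal F}R_t(f)\Big]\lesssim T\,\Psi_H(V/T)+\sqrt{VT\log T}+T^{\frac p{p+2}}+T^{1-\frac1p}\log T .$$

*For the square loss and $p\notin\{1,3\}$, the first term is unavoidable for $\mathcal F_H$.*

The last two terms do not involve the drift. The comparator may change in every round, and its path length is not restricted.

## A Detailed Comparison with Earlier Work

**General classes under drift.** Mohri and Muñoz Medina (2012) and Mazzetto and Upfal (2023a) bound the excess risk by a uniform convergence term on a window plus the drift over that window. Inserting Dudley's bound gives the first column of our table. They measure drift by a class-dependent discrepancy, which is a weaker assumption than total variation drift. Our improvement concerns the total variation model. Proposition 1 covers deterministic, unweighted windows only.

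**Curved losses.** For finite or finite-dimensional models, the exponent $1/2$ is known in cumulative form (Herbster and Warmuth, 1998; Besbes et al., 2015; Zhang et al., 2018). We show that it persists for every $p<1$, and that it fails from $p=1$ on. The exponent $2/3$ is known for convex parameter sets when the minimizer or comparator moves slowly (Baby and Wang, 2021; Huang and Wang, 2023; Zhang et al., 2025). In a non-convex class, the minimizer can jump under arbitrarily small drift, so those results do not give Corollary 6. The exponent $2\beta/(3\beta+d)$ is the familiar one for a target that is Lipschitz in time and smooth in space; see Mazzetto and Upfal (2023b) for densities. We do not assume that the regression function is smooth.

**Techniques.** Bartl and Mendelson (2025) apply a separate mean estimator to each link of a chain, for heavy-tailed i.i.d. data. Gaillard and Gerchinovitz (2015) use scale-dependent learning rates in online regression. Truncation along a chain goes back to Ossiander (1987). The scalar rule in Step 2 is that of Goldenshluger and Lepski (2008), in essentially the rolling-window form of Han et al. (2024).

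Lemma 10 adapts the two-point arguments of Audibert (2007) and Dai et al. (2012). Mendelson (2019) and Saad and Blanchard (2021) also form midpoints from pairwise comparisons. The absorption of a bias that is linear in the distance between predictors, which gives our term $h_w^2$, is the device that Lan and Syrgkanis (2024) use for estimated labels.

## B Proof of the Main Theorem

### B.1 A chain without cancellation

**Lemma 8.** *The links of $g$ satisfy, pointwise,*

$$\sum_ku_k=g,\qquad|u_k|\le3\varepsilon_{k-1},\qquad\sum_ku_k^2\le g^2 .$$

*There are at most $2|\mathcal F_k|^4$ distinct links at level $k$.*

*Proof.* Both types of $g$ satisfy $|g|\le1$ and $|g-g_k|\le\varepsilon_k$. For $g^L$, this is the Lipschitz property. For $g^S$, it follows by factoring a difference of squares.

Fix $z$, and suppose by symmetry that $g(z)\ge0$. For $0<k<K$, we have $g_k\ge-\varepsilon_k$, so $t_k=(g_k-2\varepsilon_k)_+$ and

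$$(g-3\varepsilon_k)_+\le t_k\le(g-\varepsilon_k)_+ .$$

This also holds for $k=0$. Since $3\varepsilon_k\le\varepsilon_{k-1}$, we get $0=t_0\le t_1\le\dots\le t_K=g$. The links are thus nonnegative and sum to $g$, so their squares sum to at most $g^2$. Moreover, $u_k\le g-t_{k-1}\le3\varepsilon_{k-1}$.

Finally, $u_k$ is determined by the type of $g$ and the images of $f,f'$ in $\mathcal F_k$ and, when $k>1$, in $\mathcal F_{k-1}$. Minimality gives $|\mathcal F_{k-1}|\le|\mathcal F_k|$. ∎

### B.2 Estimating one link

We use Bernstein's inequality (Boucheron et al., 2013, Chapter 2) in the following form. Suppose $w$ independent variables each lie within $c$ of their means and have average variance at most $v$. Then their average is within $\sqrt{2v\Lambda/w}+c\Lambda/(3w)$ of its mean with probability at least $1-2e^{-\Lambda}$.

**Lemma 9.** *With probability at least $1-\delta$, the following holds for all $k$, all links $u$ at level $k$, and all $w\in W_k$. With $\sigma^2=P_0u^2$ and $b=3\varepsilon_{k-1}$,*

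$$|\hat m(u)-P_0u|\le6\sigma\sqrt{\frac{\Lambda_k}w}+\frac{21b\Lambda_k}w+\min\big\{16b\tau_w,\ 10\sigma h_w+8bh_w^2\big\}.$$

*Proof.* Write $\Lambda=\Lambda_k$ and $\bar P_w=\frac1w\sum_{i\le w}P_i$. Let $\bar\sigma^2=\bar P_wu^2$, $\hat\sigma^2=A_w(u^2)$ and $a=b\sqrt{\Lambda/w}$. Bernstein's inequality for $u$ and $u^2$ gives

$$|A_w(u)-\bar P_wu|\le\bar\sigma\sqrt{\frac{2\Lambda}w}+\frac{2b\Lambda}{3w},\qquad|\hat\sigma^2-\bar\sigma^2|\le\sqrt2\,\bar\sigma a+\frac{a^2}3 .$$

These hold for all $k,u,w$ except with probability

$$\sum_k8|\mathcal F_k|^4|W_k|e^{-\Lambda_k}=\sum_k\frac{\delta}{2k^2}\le\delta .$$

The second inequality implies $\hat\sigma\le\bar\sigma+a$ and $\bar\sigma\le\hat\sigma+2a$. Hence

$$|A_w(u)-\bar P_wu|\le\rho_w\le2\bar\sigma\sqrt{\Lambda/w}+6b\Lambda/w .\tag{2}$$

Let $B_w=\max_{i\le w}|P_iu-P_0u|$. By (2), $\hat B_w\le2B_w$. Use the definition of $\hat B$ at the larger of $w$ and $\hat w$, and then the optimality of $\hat w$:

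$$|A_{\hat w}(u)-A_w(u)|\le(\rho_{\hat w}+\hat B_{\hat w})+(\rho_w+\hat B_w)\le2\rho_w+4B_w .$$

Therefore

$$|\hat m(u)-P_0u|\le3\rho_w+5B_w .\tag{3}$$

For $i\le w$, the triangle inequality for $\|u\sqrt{dP_i}\|_2$ gives $(P_iu^2)^{1/2}\le\sigma+bh_w$. Thus $\bar\sigma\le\sigma+bh_w$, and (2) yields

$$\rho_w\le2\sigma\sqrt{\Lambda/w}+7b\Lambda/w+bh_w^2 .$$

Factoring $dP_i-dP_0$ as a difference of squares and applying Cauchy–Schwarz gives $B_w\le h_w(2\sigma+bh_w)$. We also have $B_w\le2b\tau_w$ and $h_w^2\le2\tau_w$. Substituting these bounds in (3) proves the lemma. ∎

### B.3 Aggregation from approximate comparisons

**Lemma 10.** *Suppose that, on all pairs in $\mathcal F_K$,*

$$|\hat L-L|\le\lambda S+r,\qquad|\hat S-S|\le S/2+r .$$

*Then $R(\hat f)\le\min_{\mathcal F_K}R+4r$.*

*Proof.* The second assumption gives $\frac23(\hat S-r)\le S\le2(\hat S+r)$. By (1), for all $f,f',f''\in\mathcal F_K$,

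$$\begin{aligned}R\big(\tfrac{f+f'}2\big)-R(f'')&\le\tfrac12\big[L(f,f'')+L(f',f'')\big]-\kappa S(f,f')\\&\le Q(f,f')+\big(1+2\lambda+\tfrac{2\kappa}3\big)r\ \le\ Q(f,f')+2r .\end{aligned}$$

It remains to find a pair with $Q\le2r$. Using $S/2-r\le\hat S\le3S/2+r$, we have

$$Q(f,f')\le\max_{f''}\Big\{\frac{L(f,f'')+L(f',f'')}2+2\lambda\big[S(f,f'')+S(f',f'')\big]\Big\}-\frac\kappa3S(f,f')+2r .$$

Let $f$ minimize $R$ over $\mathcal F_K$, and put $E(f'')=R(f'')-R(f)\ge0$. Let $f'$ maximize $6\lambda S(f,\cdot)-E(\cdot)$. Since $S(f',f'')\le2S(f,f')+2S(f,f'')$, the expression in braces is at most

$$\tfrac12E(f')+4\lambda S(f,f')+\big[6\lambda S(f,f'')-E(f'')\big]\le10\lambda S(f,f')-\tfrac12E(f').$$

As $10\lambda=\kappa/3$, this pair has $Q(f,f')\le2r$. ∎

### B.4 Combining the lemmas

Work on the event of Lemma 9. Using $\sigma\le b$ and the trivial bound $|\hat m(u)-P_0u|\le2b$, we obtain

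$$|\hat m(u)-P_0u|\lesssim\mathsf{slow}_k .\tag{4}$$

Alternatively, apply

$$6\sigma\sqrt{\Lambda_k/w}\le\frac{\lambda\sigma^2}2+\frac{18\Lambda_k}{\lambda w},\qquad10\sigma h_w\le\frac{\lambda\sigma^2}2+\frac{50h_w^2}\lambda .$$

This gives $|\hat m(u)-P_0u|\le\lambda P_0u^2+C\,\mathsf{fast}_k$, where $C$ depends only on $\kappa$. Take the better bound at each level and sum. By Lemma 8,

$$\Big|\sum_k\hat m(u_k)-P_0g\Big|\le\lambda P_0g^2+r_0,\qquad r_0\lesssim\sum_k\min\{\mathsf{slow}_k,\mathsf{fast}_k\}.$$

We have $P_0(g^L)^2\le S/4$ and $P_0(g^S)^2\le S/16$, so Lemma 10 applies with $r=8r_0$. Finally, $\min_{\mathcal F_K}R\le\inf_{\mathcal F}R+\varepsilon_K$. This proves Theorem 3. ∎

## C Proofs of the Remaining Upper Bounds

Define

$$\psi(\varepsilon,x)=\min\big\{\sqrt{\Delta\varepsilon x},\ \varepsilon(\Delta x)^{1/3},\ \varepsilon\big\},\qquad\psi^{\rm sel}(\varepsilon,x)=\varepsilon\min\{(\Delta x)^{1/3},1\}.$$

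Both are nondecreasing and concave in $x$ and vanish at $x=0$, so they are subadditive in $x$. Multiplying $\varepsilon$ by 4 multiplies each by a factor in $[2,4]$. Splitting the integrals at the points $\varepsilon_k=4^{-k}$ therefore gives

$$\Psi_H(\Delta)\asymp\sum_{k\ge1}\psi(\varepsilon_k,H(\varepsilon_k)),\qquad\Phi_H(\Delta)\asymp\sum_{k\ge1}\psi^{\rm sel}(\varepsilon_k,H(\varepsilon_k)).\tag{5}$$

Since $H\ge1$, we also have $\Psi_H(\Delta)\ge\sqrt\Delta$.

If $\tau_w\le w\Delta$, then for every $w\in W_k$,

$$\min\{\mathsf{slow}_k,\mathsf{fast}_k\}\lesssim e(\varepsilon_k,\Lambda_k,w),$$

where

$$e(\varepsilon,x,w)=\min\Big\{\varepsilon,\ \min\big\{x/w,\ \varepsilon\sqrt{x/w}\big\}+\varepsilon w\Delta\Big\}.$$

For $x\ge1$, let

$$w^*(\varepsilon,x)=\begin{cases}\sqrt{x/(\Delta\varepsilon)},&\Delta x\le\varepsilon^3,\\ (x/\Delta^2)^{1/3},&\varepsilon^3<\Delta x\le1,\\ 1,&\Delta x>1.\end{cases}$$

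Then $1\le w^*\le1/\Delta$, and substitution shows that

$$e(\varepsilon,x,w)\lesssim\psi(\varepsilon,x)\quad\text{for }w^*/2\le w\le w^* .\tag{6}$$

**Proof of Corollary 4.** For (a), let $x_k=H(\varepsilon_k)+k$ and $W_k=\{\lfloor w^*(\varepsilon_k,x_k)\rfloor\}$. The estimator then does not depend on $\delta$. We have $\Lambda_k\lesssim x_k\log(e/\delta)$, and $e(\varepsilon,cx,w)\le c\,e(\varepsilon,x,w)$ for $c\ge1$. By Theorem 3, (5), (6) and subadditivity, with probability at least $1-\delta$,

$$\mathcal E(\hat f)\lesssim\frac1n+\log(e/\delta)\Big[\Psi_H(\Delta)+\sum_k\sqrt{\Delta\varepsilon_kk}\Big]\lesssim\log(e/\delta)\,\Psi_H(\Delta).$$

Integrating this tail bound proves (a).

For (b), the default set contains a window in $[w^*/2,w^*]$ for $w^*=w^*(\varepsilon_k,\Lambda_k)$. Also, $\Lambda_k\lesssim H(\varepsilon_k)+k+\log(\log(en)/\delta)$. Apply (5), (6) and subadditivity again. ∎

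**Upper bound in Theorem 2.** Perform Steps 1 and 2, and select the $f\in\mathcal F_K$ that minimizes $\max_{f''}\hat L(f,f'')$. The bound (4) does not use curvature, and gives $|\hat L-L|\le r$ with $r\lesssim\sum_k\mathsf{slow}_k$. The selected function therefore has excess risk at most $2r+\varepsilon_K$.

With $x_k=H(\varepsilon_k)+k$, use the single window

$$w_k=\lfloor(x_k/\Delta^2)^{1/3}\rfloor\ \text{ if }\Delta x_k\le1,\qquad w_k=1\ \text{ otherwise}.\tag{7}$$

Then $\mathsf{slow}_k\lesssim\log(e/\delta)\,\psi^{\rm sel}(\varepsilon_k,x_k)$. Sum using (5) and $\Phi_H(\Delta)\ge\Delta^{1/3}$, and integrate the tail. ∎

**Upper bounds in Corollary 6.** Here $\tau_w\le h_w\le w\Delta$. For (a), take $K=1$, $\varepsilon_1=0$ and the single window $\lfloor(\Delta^{-2}\log_2M)^{1/3}\rfloor$. Then $\mathsf{fast}_1\lesssim\log(e/\delta)(\Delta\log M)^{2/3}$.

For (b), the windows (7) bound the level-$k$ term by a constant times

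$$\log(e/\delta)\,\min\big\{(\Delta\varepsilon_k^{-p})^{2/3},\ \varepsilon_k(\Delta\varepsilon_k^{-p})^{1/3}\big\}.$$

Use the first expression for $\varepsilon_k\ge\Delta^{1/(p+3)}$ and the second otherwise. For $0<p<3$, both sums are geometric and of order at most $\Delta^{2/(p+3)}$. In both parts, integrating the tail finishes the proof. ∎

**Upper bound in Corollary 7.** Let $v_s=\mathrm{TV}(P^{(s-1)},P^{(s)})$, and define

$$\Delta_t=\max_{1\le w<t}\frac1w\sum_{s=t-w+1}^tv_s .$$

At round $t$, we have $n=t-1$ and $\tau_w\le w\Delta_t$. Apply (6) with $\Delta=\Delta_t$. If $w^*>n$, or if $\Delta_t=0$, use the largest available window instead. This adds at most a constant times $\min\{\Lambda_k/n,\varepsilon_k\sqrt{\Lambda_k/n},\varepsilon_k\}$ at level $k$.

Since $\Lambda_k\lesssim\varepsilon_k^{-p}+\log T$, we can sum the added terms by splitting at $\varepsilon_k=n^{-1/(p+2)}$ and $\varepsilon_k=n^{-1/p}$. The expected excess risk at round $t$ is then at most a constant times

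$$\Psi_H(\Delta_t)+\sqrt{\Delta_t\log T}+n^{-2/(p+2)}+n^{-1/p}\log(en)+\frac{\log^2T}{n}.$$

The Hardy–Littlewood maximal inequality gives $\#\{t:\Delta_t>y\}\lesssim V/y$ for all $y>0$. Hence $\sum_t\sqrt{\Delta_t}\lesssim\sqrt{VT}$. By the definition of $\Psi_H$,

$$\Psi_H(\Delta_t)\le\big(1+\sqrt{\Delta_tT/V}\big)\,\Psi_H(V/T).$$

Summing over $t$ proves the bound, since the first two rounds cost a constant. ∎

## D Proofs of the Lower Bounds

In every construction, $Y\in\{-1,1\}$, the law of $X$ is the same at all ages, and the regression function $\eta_t$ at age $t$ takes values in $[-\frac12,\frac12]$. With $\|\cdot\|$ the $L^2$ norm under the law of $X$,

$$4\mathcal E(f)=\|f-\eta_0\|^2-\inf_{f'\in\mathcal F}\|f'-\eta_0\|^2 .$$

Two such laws satisfy

$$\mathrm{TV}=\tfrac12\mathbb E|\eta-\eta'|,\qquad h\le\|\eta-\eta'\|,\qquad\mathrm{KL}\le\chi^2\le\tfrac43\|\eta-\eta'\|^2 .\tag{8}$$

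### D.1 The class $\mathcal F_H$

Let $k_1=1$. Let $k_{j+1}$ be the first $k$ with $H(4^{-k})\ge8H(4^{-k_j})$, and stop if there is none. Set

$$a_j=4^{-k_j-1},\qquad D_j=\lfloor H(4^{-k_j})\rfloor .$$

Then $a_1=1/16$, $a_{j+1}\le a_j/4$, $\sum_ja_j\le1/12$ and $D_{j+1}\ge8D_j$. For $k_j\le k<k_{j+1}$, the entropy grows by a factor less than 8, while the scale decreases geometrically. Thus (5) gives

$$\Psi_H(\Delta)\lesssim\sum_j\psi(a_j,D_j),\qquad\Phi_H(\Delta)\lesssim\sum_j\psi^{\rm sel}(a_j,D_j).\tag{9}$$

The domain consists of sequences $x=(s_j,v_j)_j$ with $s_j\in\mathbb F_2$ and $v_j\in\mathbb F_2^{D_j}$. Define

$$\varphi_{j,\theta}(x)=(-1)^{s_j+\langle\theta,v_j\rangle},\qquad\mathcal F_H=\Big\{\sum_ja_j\varphi_{j,\theta_j}\ :\ \theta_j\in\mathbb F_2^{D_j}\Big\}.$$

Setting $\theta_j=0$ whenever $4a_j<\varepsilon$ moves a function by less than $\varepsilon$. The remaining levels satisfy $\sum D_j\le\frac87H(\varepsilon)$. Hence $\log N(\varepsilon)\le\frac87(\log2)H(\varepsilon)\le H(\varepsilon)$, so $\mathcal F_H$ has profile $H$.

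### D.2 Two families of hard instances

Each instance uses a finite set $J$ of levels, with independent, uniformly random hidden parameters. Level $j$ enters $\eta_t$ with a known weight $\gamma_j(t)\in[0,1]$, where $\gamma_j(0)=1$. We let $m_j$ be an upper bound on the number of observations available to the learner that have $\gamma_j(t)\ne0$. Expectations include the hidden parameters, so each lower bound holds for at least one value of them.

**Cube instances.** Suppose there are distinct points $x_0$ and $x_{j,i}$, for $j\in J$ and $i\le D_j$, a function $|\mu|\le1/4$, and amplitudes $a_j\le1/4$ with the following property. For all signs $\omega_{j,i}$, some $f\in\mathcal F$ satisfies

$$f(x_0)=\mu(x_0),\qquad f(x_{j,i})=\mu(x_{j,i})+a_j\omega_{j,i}.$$

The class $\mathcal F_H$ has this property. Take $x_0=0$, and let $x_{j,i}$ have $v_j$ equal to the $i$-th unit vector and all other coordinates zero.

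Give $x_{j,i}$ mass $q_j/D_j$, where $\sum_jq_j\le1$, and put the remaining mass on $x_0$. Set $\eta_t(x_0)=\mu(x_0)$ and $\eta_t(x_{j,i})=\mu(x_{j,i})+\gamma_j(t)a_j\omega_{j,i}$.

**Lemma 11.** *If $m_jq_ja_j^2\le D_j/11$ for all $j\in J$, then every learner has*

$$4\,\mathbb E\,\mathcal E(\hat f)\ge\tfrac12\sum_{j\in J}q_ja_j^2 .$$

*Proof.* This is Assouad's argument. Since $\eta_0$ agrees with an element of $\mathcal F$ on the support, $4\mathcal E(\hat f)=\|\hat f-\eta_0\|^2$. Condition on all signs except $\omega_{j,i}$. By (8), the two laws of the sample have KL divergence at most

$$m_j\cdot\frac{q_j}{D_j}\cdot\frac{16a_j^2}3\le\frac12 .$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Since $\frac12[(y-a_j)^2+(y+a_j)^2]\ge a_j^2$ for all $y$, the expected squared error at $x_{j,i}$ is at least $a_j^2/2$. Multiply by $q_j/D_j$ and sum. ∎

**Parity instances.** For $\mathcal F_H$, let $X$ be uniform. The functions $\varphi_{j,\theta}$ are then orthonormal over all $j$ and $\theta$. Given $b_j\ge0$ with $\sum_{j\in J}b_j\le1/4$, set

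$$\eta_t=\sum_{j\notin J}a_j\varphi_{j,0}+\sum_{j\in J}\gamma_j(t)\,b_j\,\varphi_{j,\theta_j}.$$

**Lemma 12.** *Suppose $m_jb_j^2\le D_j/12$ for all $j\in J$. Every selector has $4\,\mathbb E\,\mathcal E(\hat f)\ge\frac12\sum_{j\in J}a_jb_j$. If also $b_j\ge a_j$ on $J$, then every learner has*

$$4\,\mathbb E\,\mathcal E(\hat f)\ge\sum_{j\in J}\Big[a_jb_j-b_j^2(3/4)^{D_j}\Big].$$

*Proof.* We first show that every estimator $\hat\theta_j$, possibly randomized, satisfies

$$\Pr(\hat\theta_j=\theta_j)\le(3/4)^{D_j}.\tag{10}$$

Condition on the other hidden parameters. Let $\mathbb P_\theta$ be the law of the sample when $\theta_j=\theta$, and let $\mathbb Q$ be its law when $b_j$ is replaced by zero. By (8) and independence,

$$1+\chi^2(\mathbb P_\theta\|\mathbb Q)\le\exp(4m_jb_j^2/3)\le e^{D_j/9}.$$

Cauchy–Schwarz gives $\mathbb P_\theta(\hat\theta_j=\theta)\le e^{D_j/18}\,\mathbb Q(\hat\theta_j=\theta)^{1/2}$. By Jensen's inequality, the average over $\theta$ is at most $e^{D_j/18}2^{-D_j/2}\le(3/4)^{D_j}$. This proves (10).

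The element of $\mathcal F_H$ with the true parameters on $J$ and zero parameters elsewhere has squared distance $\sum_J(b_j-a_j)^2$ from $\eta_0$. An element with parameters $\hat\theta_j$ exceeds this by at least $2\sum_Ja_jb_j\mathbf 1\{\hat\theta_j\ne\theta_j\}$. Together with (10), this proves the claim for selectors.

For a general learner, the posterior mean of $\eta_0$ minimizes the expected squared error. Let $\nu_j$ be the posterior law of $\theta_j$. Orthonormality gives

$$\mathbb E\|\hat f-\eta_0\|^2\ge\sum_Jb_j^2\Big(1-\mathbb E\sum_\theta\nu_j(\theta)^2\Big).$$

The last expectation is the probability that a posterior draw equals $\theta_j$, so (10) bounds it. Subtract $\sum_J(b_j-a_j)^2$ and use $2a_jb_j-a_j^2\ge a_jb_j$. ∎

**Scheduling the drift.** Put $w_j=q_ja_j/\Delta$ for cube instances and $w_j=b_j/\Delta$ for parity instances. Use the ramps

$$\gamma_j(t)=\min\{1,(2-t/w_j)_+\},\qquad m_j=2w_j .$$

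If $w_j$ at least doubles from one level to the next, the intervals $(w_j,2w_j)$ are disjoint. Only one level then moves at a time, and (8) shows that the sequence is $\Delta$-drifting. Each level can thus use the full drift rate, which is why the costs of different scales add up.

For parity instances, and for one-level cube instances with $q=1$, we have $|\eta_t-\eta_{t+1}|\le\Delta$ pointwise. Their Hellinger drift is therefore also at most $\Delta$.

### D.3 Deriving the lower bounds

**Proof of Theorem 5.** Fix a learner, and let $\mathcal M$ be the supremum of $4\,\mathbb E\,\mathcal E(\hat f)$ over $\Delta$-drifting sequences. Apply Lemma 11 to the single point $x_{1,1}$, with $D=1$ and $q=\sqrt\Delta$. Here $mqa_1^2=2a_1^3\le1/11$, so

$$\mathcal M\gtrsim\sqrt\Delta .\tag{11}$$

Divide the levels into three groups.

*Levels with $\Delta D_j\le512a_j^3$.* Use a cube instance with $q_j=\frac1{50}\sqrt{\Delta D_j/a_j^3}$. These masses are below $1/2$ and at least double with $j$, so their sum is at most 1. The $w_j$ also at least double, and $m_jq_ja_j^2=D_j/1250$. Lemma 11 gives

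$$\mathcal M\gtrsim\sum\sqrt{\Delta a_jD_j},$$

where the sum is over this group.

*Levels with $512a_j^3<\Delta D_j\le1$.* Use a parity instance with $b_j=(\Delta D_j)^{1/3}/8$. These amplitudes exceed $a_j$, at least double with $j$, and sum to at most $1/4$. Also, $m_jb_j^2=D_j/256$. The $D_j$ are distinct positive integers, so $\sum b_j^2(3/4)^{D_j}\le C\Delta^{2/3}$ for a universal $C$. Lemma 12 gives

$$\mathcal M\ge\tfrac18\sum a_j(\Delta D_j)^{1/3}-C\Delta^{2/3},$$

where the sum is over this group.

*Levels with $\Delta D_j>1$.* Use only the first such level, with $b_j=1/8$. Since $a_j\le b_j\le(\Delta D_j)^{1/3}/8$, the same calculation gives $\mathcal M\ge a_j/8-C\Delta^{2/3}$. The amplitudes of this whole group sum to at most $4a_j/3$.

By (11), $\Delta^{2/3}\lesssim\mathcal M$. Adding the three bounds gives $\sum_j\psi(a_j,D_j)\lesssim\mathcal M$, and (9) completes the proof for $\mathcal F_H$.

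For the Hölder ball, let $p=d/\beta$. Smooth bumps with disjoint supports give, for every sufficiently small $a$, a one-level cube with $\mu=0$ and $D\gtrsim a^{-p}$. Taking $a$ constant, $D=1$ and $q=\sqrt\Delta$ gives the bound $\sqrt\Delta$. Taking $q=1$ and $a=c\Delta^{1/(p+3)}$, with $c$ small, ensures $2a^3/\Delta\le D/11$. Lemma 11 then gives the bound $\Delta^{2/(p+3)}$. ∎

**Lower bound in Theorem 2.** Apply the selector part of Lemma 12 twice. First use all levels with $\Delta D_j\le1$, with $b_j=(\Delta D_j)^{1/3}/8$. Then use the first level with $\Delta D_j>1$, if there is one, with $b_j=1/8$. The larger of the two bounds is $\gtrsim\sum_j\psi^{\rm sel}(a_j,D_j)$, and (9) applies. ∎

**Proof of Proposition 1.** Put mass $q=\min\{1,w\Delta\}$ on $x_{1,1}$ and the rest on $x_0$. Consider two sequences with $\eta_t^\pm(x_0)=\mu(x_0)$ and

$$\eta^\pm_t(x_{1,1})=\mu(x_{1,1})\pm a_1\Big(1-\frac{2t}{w+1}\Big),\qquad0\le t\le w+1,$$

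held constant at larger ages. Both are $\Delta$-drifting and well specified at age 0. Since $\eta^+_t=\eta^-_{w+1-t}$, a symmetric function of $Z_1,\dots,Z_w$ has the same law under both. On one of them, therefore, $4\,\mathbb E\,\mathcal E(\hat f)\ge qa_1^2$.

Next use constant sequences, with $\gamma\equiv1$ and $m=w$. For this profile, $D_j\asymp a_j^{-p}$ and consecutive amplitudes have a fixed ratio. Lemma 11, with $q=1$ and the first level satisfying $wa_j^2\le D_j/11$, gives a bound of order $w^{-2/(p+2)}$.

Lemma 12, with $b=1/4$ and the first level satisfying $D_j\ge w$, gives $a_j/4-(3/4)^w/16$. This is of order $w^{-1/p}$ once $w$ exceeds a constant depending on $p$. For smaller $w$, the preceding bound is already of constant order.

The worst-case expected excess risk is thus at least a constant times

$$\min\{1,w\Delta\}+w^{-2/(p+2)}+w^{-1/p}\gtrsim\Delta^{2/(p+4)}+\Delta^{1/(p+1)} .\qquad∎$$

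**Lower bounds in Corollary 6.** Let $D=\lfloor\log_2M\rfloor$. For (a), take the class of $2^D$ functions that form a one-level cube with $\mu=0$ and $a=(\Delta D)^{1/3}/4$. With $q=1$, we have $mqa^2=D/32$, and Lemma 11 gives order $(\Delta D)^{2/3}$.

For selectors, take the one-level parity class with $2^D$ functions, $a=1/16$ and $b=(\Delta D)^{1/3}/8$. Lemma 12 gives order $(\Delta D)^{1/3}$.

For (b), use $\mathcal F_H$ with $q=1$ and the first level satisfying $2a_j^3/\Delta\le D_j/11$. This level has $a_j^2\gtrsim\Delta^{2/(p+3)}$. All three instances have Hellinger drift at most $\Delta$. ∎

**Lower bound in Corollary 7.** Let $\Delta=V/T$. For $p\notin\{1,3\}$, the sum $\sum_j\psi(a_j,D_j)$ is comparable to its largest term. The proof of Theorem 5 then supplies a one-level instance whose lower bound is of order $\Psi_H(\Delta)$. Let $w$ be its ramp parameter.

Replace the ramp by $\gamma\equiv1$, and redraw the hidden parameter independently every $\lceil w\rceil$ rounds. Each redraw costs at most $w\Delta$ in total variation, and there are at most $T/w$ redraws. The total variation is therefore at most $V$.

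In each round, at most $w$ earlier observations depend on the current parameter. Lemma 11 or Lemma 12 thus applies in every round, and summing over rounds gives order $T\,\Psi_H(V/T)$. ∎
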